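\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bh}{\bm{h}}

\title{\bf Sharp Identification of Counterfactual Fairness in Reinforcement Learning via Prospect Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

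\begin{abstract}
Counterfactual fairness (CF) asks a reinforcement learning policy to treat a patient as it would have treated the same patient in another demographic group. Existing methods pursue this goal by assuming additive or monotone noise, which no experiment can verify. We determine what can be said without such an assumption, for every stationary contextual Markov decision process with transition densities. A policy is arbitrarily close to CF in some causal model compatible with the data if and only if it satisfies an observable condition, \emph{prospect parity}, which is much stronger than demographic parity. The unfairness of a policy and the optimal fair value lie in intervals whose endpoints solve Bellman equations with an optimal transport step. These intervals are sharp even though one invertible, memoryless structural equation must serve at all times. Under mixing, sharpness extends to the long-run average value. It fails for the probability of ever being treated unfairly. Finally, a randomized preprocessing algorithm attains the largest value consistent with prospect parity, with guarantees that depend only on the accuracy of the fitted process.
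\end{abstract}

\section{Introduction}\label{sec:intro}

Reinforcement learning (RL) is increasingly used to decide, week after week, which patients receive scarce clinical resources. Counterfactual fairness \citep[CF,][]{kusner} is a causal standard for such decisions: once everything exogenous about an individual is held fixed, the decision should not depend on the sensitive attribute. \citet{wang} carried this standard to RL. Motivated by the PowerED study of counseling for patients at risk of opioid misuse, they attach to each patient the states that the patient would occupy in every group, and they learn a policy on this augmented state.

The augmented state is never observed. \citet{wang} reconstruct it by assuming additive noise, and leave the relaxation of this assumption open. \citet{zhang} weaken it to monotonicity in each coordinate. Either assumption selects one causal model among many that generate identical data. This leaves three basic questions. Which policies could be CF, given the data? How unfair could a given policy be? How much value must a fair policy give up?

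For a single decision with unrestricted structural equations, CF leaves essentially no trace in the data beyond demographic parity (\citealp{rosenblatt}; see \citealp{silva} for the limits of this equivalence). Sequential decisions are different. Suppose that each week a patient needs counseling with probability $1/2$, independently of other weeks. In one group a warning sign announces the need a week ahead, and in the other group there is no warning. A clinic counsels exactly the patients in need.
\begin{enumerate}[leftmargin=*]
\item \textit{Demographic parity} holds, even for the entire sequence of decisions.
\item \textit{Equal opportunity} holds, since every patient in need is served.
\item \textit{Counterfactual fairness} fails, whatever the structural equations are. Given everything that has happened so far, next week's decision is settled in one world and is a coin toss in the other. The two decisions differ half of the time.
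\end{enumerate}
Thus CF constrains \emph{when} decisions become predictable, and data can refute it. The difficulty is to find all such constraints. In a stationary model, one structural equation is reused at every step, and it sees neither the time, nor earlier states, nor the states in other worlds. These restrictions might be expected to impose many further constraints, and on finite state spaces they do. We show that with transition densities they impose none on discounted unfairness or value.

\paragraph{Contributions} (i) We find the identified set of every recursively defined counterfactual parameter of a stationary process (Theorem~\ref{thm:sharp}). (ii) We show that prospect parity is exactly the observable content of CF (Theorem~\ref{thm:parity}), and we find the sharp range of the optimal fair value (Theorem~\ref{thm:value}). (iii) We show that time homogeneity of the structural equation has no identifying power for the long-run value under mixing, but that it can force an unfair decision over an infinite lifetime (Theorem~\ref{thm:long}). (iv) We give an audit and a policy learning algorithm that need no assumption on how the noise enters (Theorem~\ref{thm:learn}).

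\paragraph{Related Work on Counterfactual Identification} \citet{wu} bound single-stage CF for discrete variables. \citet{nasr} show that invertibility does not identify multivariate counterfactuals, and \citet{delara} parametrizes the possible counterfactual models on a causal graph. For finite-state dynamic models, \citet{haugh} obtain bounds by polynomial optimization, and \citet{lally,lally2} bound counterfactual transitions given one observed path. Those results do not cover continuous states or characterize the policies that can be fair.

Our bounds use recursions from causal optimal transport \citep{backhoff,moulos,acciaio}. Prospects are a controlled version of the adapted distributions of \citet{hoover}, and are closely related to bisimulation \citep{larsen,calo}, which \citet{rezaei} use to promote group fairness of returns. \citet{beiglbock} approximate bicausal couplings by invertible adapted maps, but these maps may read the time and the whole history. Our task is to realize such couplings with one memoryless equation. For this we borrow the masking of tables by random permutations from cryptography \citep{kilian,ishai}, and the calculus of sections from the theory of self-similar groups \citep{nekrashevych}.

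\paragraph{Paper organization} Section~\ref{sec:pre} sets up the model, and Section~\ref{sec:cf} defines unfairness and prospect parity. Section~\ref{sec:char} states the identification results. Section~\ref{sec:learn} treats learning, Section~\ref{sec:ex} compares the results with existing approaches, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Materials.

\section{Preliminaries}\label{sec:pre}

\subsection{Contextual Markov decision process}

The sensitive attribute $Z$ takes the value $z\in\{1,\dots,K\}$ with probability $p_z>0$, where $K\ge2$. The state space $\cS$ is standard Borel and the action set $\cA$ is finite. A stationary contextual Markov decision process (CMDP) specifies, for each $z$, an initial law $\nu_z$, a Borel transition kernel $P_z(\cdot\mid s,a)$ and a Borel mean reward $r_z(s,a)\in[0,1]$.

Write $\bar a_t=(a_1,\dots,a_t)$ and $h_t=(z,s_1,a_1,\dots,a_{t-1},s_t)$. A policy $\pi$ is a sequence of Borel kernels $\pi_t(\cdot\mid h_t)$ on $\cA$. Any realized rewards that a policy consults are counted as part of the state. For $\gamma\in(0,1)$, the normalized value is
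\[
J(\pi)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\E^\pi r_Z(S_t,A_t).
\]
The following assumption is in force throughout. It covers all transition densities on $\R^d$.

\begin{assumption}[Densities]\label{asm:density}
All the laws $\nu_z$ and $P_z(\cdot\mid s,a)$ are absolutely continuous with respect to one atomless probability measure $m$.
\end{assumption}

\subsection{Structural causal models and counterfactuals}

A \emph{model} $M$ consists of two Borel structural equations,
\begin{equation}\label{eq:scm}
S_1=f_0(Z,U_1),\qquad S_{t+1}=f(S_t,A_t,Z,U_{t+1}).
\end{equation}
The noise variables $U_t$ are i.i.d.\ with an atomless law on a standard Borel space. They are independent of $Z$ and of the randomization of actions. Let $\cF_t=\sigma(U_1,\dots,U_t)$.

\begin{definition}[Compatible and recoverable models]
A model is \emph{compatible} if $f_0(z,U)\sim\nu_z$ and $f(s,a,z,U)\sim P_z(\cdot\mid s,a)$ for all $(s,a,z)$. It is \emph{recoverable} if some Borel function $g$ satisfies $g(s,a,z,f(s,a,z,U))=U$ almost surely for all $(s,a,z)$, and likewise for $f_0$. The class of compatible recoverable models is denoted by $\fM$.
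\end{definition}

All compatible models generate the same data under every behavior policy. Recoverability is the condition, imposed by \citet{wang} and \citet{zhang}, that makes counterfactual states functions of the history. When $\cS=\R^d$, we call a model \emph{smooth} if its noise is uniform on $(0,1)^d$, its equations are $C^\infty$ in $(s,u)$, and they are diffeomorphisms from $(0,1)^d$ to $\R^d$ in $u$. Additive Gaussian models with smooth means are smooth.

Running \eqref{eq:scm} with the attribute set to $z$ and the actions set to $\bar a_{t-1}$ gives the state $S_t^z(\bar a_{t-1})$ and history $H_t^z(\bar a_{t-1})$ of \emph{world} $z$. We omit $\bar a_{t-1}$ when it is clear. Bold symbols denote $K$-tuples indexed by worlds, as in $\bs=(s^z)_z$ and $\bm P(\bs,a)=(P_z(\cdot\mid s^z,a))_z$. For a bounded function $g$ on $\cS^K$ and laws $\bm\mu=(\mu_z)_z$, put
\[
\OT^+(g;\bm\mu)=\sup_\kappa\int g\,d\kappa,\qquad \OT^-(g;\bm\mu)=\inf_\kappa\int g\,d\kappa,
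\]
where $\kappa$ ranges over the couplings of $\mu_1,\dots,\mu_K$. Total variation distance is denoted by $\TV$ and takes values in $[0,1]$.

\section{Counterfactual Fairness and Prospect Parity}\label{sec:cf}

\subsection{Counterfactual unfairness}

Let $\E_z^\pi$ denote expectation when the actions are drawn by $\pi$ in world $z$ and applied in all worlds. We measure unfairness by a discounted analogue of the metric of \citet{wang}:
\[
\Delta(\pi,M)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\sum_z p_z\,\E_z^\pi\max_{z'}\TV\big\{\pi_t(\cdot\mid H_t^z),\pi_t(\cdot\mid H_t^{z'})\big\}.
\]
The policy is \emph{CF in $M$} if $\Delta(\pi,M)=0$. This is their Definition 3, required at almost every history that $\pi$ generates. The optimal fair value is
\[
V(M)=\sup\{J(\pi):\Delta(\pi,M)=0\}.
\]

\subsection{Prospect parity}

With one decision, a patient's prospect is the vector of treatment probabilities. With two decisions, it also records the chance of each prospect that the patient may have next week. The general definition continues this recursion.

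\begin{definition}[Prospect parity]
Fix a horizon $T$ and let $\Lambda^T_{T+1}$ be a constant. For $t=T,\dots,1$, define the \emph{prospect}
\[
\Lambda_t^T(h_t)=\text{the law of }\big(A_t,\Lambda_{t+1}^T(H_{t+1})\big)\text{ under $\pi$, given }H_t=h_t .
\]
The policy satisfies \emph{prospect parity} if, for every $T$, the law of $\Lambda_1^T(H_1)$ given $Z=z$ does not depend on $z$.
\end{definition}

Here $\Lambda_t^T$ is a Borel map into a compact metrizable space $\mathbb L_t$, where $\mathbb L_{T+1}$ is a point and $\mathbb L_t$ is the set of probability measures on $\cA\times\mathbb L_{t+1}$. Prospects are computed from $\pi$ and the kernels alone, and involve no counterfactuals. Since $\Lambda_1^T(H_1)$ determines the conditional law of $\bar A_T$, prospect parity implies demographic parity of the whole action sequence.

\section{Characterizing the Identified Sets}\label{sec:char}

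One theorem covers both unfairness and value. Fix $T$ and Borel features $\phi_t(h_t)\in[0,1]^k$. Fix also Lipschitz functions $\Gamma_t:[0,1]^{kK}\times\R^{\cA}\to\R$ that are nondecreasing in each of their last $|\cA|$ arguments. Starting from $D_{T+1}=0$, set
\begin{equation}\label{eq:rec}
D_t(\bar a_{t-1})=\Gamma_t\Big(\big(\phi_t(H_t^z(\bar a_{t-1}))\big)_z,\ \big(\E[D_{t+1}(\bar a_{t-1},a)\mid\cF_t]\big)_a\Big).
\end{equation}
We call $\theta(M)=\E D_1$ a \emph{recursive parameter}. Replacing each expectation by a transport problem gives quantities that depend only on the CMDP. Namely, $D_{T+1}^\pm=0$ and
\begin{equation}\label{eq:recOT}
D_t^\pm(\bh)=\Gamma_t\Big(\big(\phi_t(h^z)\big)_z,\ \big(\OT^\pm\{D_{t+1}^\pm(\bh,a,\cdot);\bm P(\bs_t,a)\}\big)_a\Big),\qquad \theta^\pm=\OT^\pm(D_1^\pm;\bm\nu).
\end{equation}
The functions $D_t^+$ and $D_t^-$ are upper and lower semianalytic, respectively, so the integrals are defined \citep[Propositions 7.47 and 7.48]{bertsekas}.

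\begin{theorem}[Sharp identification]\label{thm:sharp}
Let $\theta$ be a recursive parameter.
\begin{enumerate}[label=(\roman*)]
\item Every compatible model satisfies $\theta^-\le\theta(M)\le\theta^+$.
\item The closure of $\{\theta(M):M\in\fM\}$ is $[\theta^-,\theta^+]$.
\item If $\cS=\R^d$ with $d\ge2$ and some compatible model is smooth, then (ii) remains true when only smooth models are allowed.
\end{enumerate}
\end{theorem}

The substance is in (ii). The optimal couplings in \eqref{eq:recOT} depend on the time and on the histories of all worlds, while $f$ sees only one current state and action. Nor can the missing information simply be copied into the state, because the law of the next state is prescribed. The next example shows the way around this obstacle.

\begin{example}\label{ex:sign}
Two groups have the same dynamics. The state is $(X_t,Y_t)$, where the $X_t$ are independent fair signs and $Y_t$ is an independent Gaussian random walk modulo $1$, started uniformly. Actions are signs and do not affect the kernel. The policy plays $X_t$ in group 1 and $X_tX_{t-2}$ in group 2, with $X_0=X_{-1}=1$.

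Fairness at time $t+1$ requires $X^1_{t+1}X^2_{t+1}=X^2_{t-1}$, although $f$ cannot read $X_{t-1}$. Let $B_t$ be a remote binary digit of $Y_t$, read as a sign. Given the past, it is nearly a fair coin. Take independent fair signs $I_t,G_t$ from the noise, and aim for $X_1^z=I_1$, $B_1^z=G_1$ and
\begin{equation}\label{eq:sign}
X^z_{t+1}=B_t^zI_{t+1},\qquad B^1_{t+1}=G_{t+1},\qquad B^2_{t+1}=X_t^2G_{t+1}.
\end{equation}
Each world alone sees fresh signs. Yet $B_t^1B_t^2=X^2_{t-1}$, so the decisions agree.
\end{example}

The proof of Theorem~\ref{thm:sharp} replaces $B_t$ by an element of a finite group that encodes all future couplings and is updated by a rule that does not depend on time.

For $\Delta$ truncated at time $T$, use the features $\pi_t(\cdot\mid h_t)$ and $\omega_t(h_t)=\prod_{j<t}\pi_j(a_j\mid h_j)$, with
\begin{equation}\label{eq:GammaDelta}
\Gamma_t\big((\pi^z,\omega^z)_z,(y_a)_a\big)=(1-\gamma)\sum_zp_z\omega^z\max_{z'}\tfrac12\|\pi^z-\pi^{z'}\|_1+\gamma\sum_ay_a .
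\end{equation}
Let $\Delta^\pm(\pi)$ be the limits as $T\to\infty$ of the resulting bounds \eqref{eq:recOT}. Call $\pi$ \emph{blind} if $\pi_t(\cdot\mid H_t)$ is almost surely a function of $(t,\bar A_{t-1})$ alone.

\begin{theorem}[Observable content of CF]\label{thm:parity}
For every policy $\pi$, the limits $\Delta^\pm(\pi)$ exist, and the closure of $\{\Delta(\pi,M):M\in\fM\}$ is $[\Delta^-(\pi),\Delta^+(\pi)]$. Moreover,
\begin{enumerate}[label=(\roman*)]
\item $\Delta^-(\pi)=0$ if and only if $\pi$ satisfies prospect parity;
\item $\Delta^+(\pi)=0$ if and only if $\pi$ is blind.
\end{enumerate}
\end{theorem}

So the data rule out approximate CF exactly when prospect parity fails. They establish CF only for policies that ignore the patient.

To describe the optimal fair value, put $\bar r(\bs,a)=\sum_zp_zr_z(s^z,a)$ and
\begin{equation}\label{eq:bellman}
(\cT^\pm v)(\bs)=\max_a\big[(1-\gamma)\bar r(\bs,a)+\gamma\,\OT^\pm\{v;\bm P(\bs,a)\}\big].
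\end{equation}
These operators are contractions. Let $v^\pm$ be their fixed points and $V^\pm=\OT^\pm(v^\pm;\bm\nu)$.

\begin{theorem}[Optimal fair value]\label{thm:value}
The closure of $\{V(M):M\in\fM\}$ is $[V^-,V^+]$. Every policy satisfies $J(\pi)\le V^++\Delta^-(\pi)/(1-\gamma)$, and
\[
V^+=\sup\{J(\pi):\pi\text{ satisfies prospect parity}\}.
\]
\end{theorem}

In particular, any policy whose value exceeds $V^+$ is unfair in every compatible model.

Discounting lets us neglect the distant future. Over an undiscounted lifetime, the same equation must keep working indefinitely. Whether it can depends on the criterion. We use a subscript to show the dependence on $\gamma$.

\begin{assumption}[Mixing]\label{asm:mix}
There are a probability measure $\rho$ and constants $\delta,L>0$ such that $\delta\rho\le P_z(\cdot\mid s,a)\le Lm$ for all $(s,a,z)$.
\end{assumption}

For a suitable $m$, this holds under additive Gaussian noise with a bounded mean function.

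\begin{theorem}[Undiscounted horizons]\label{thm:long}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{asm:mix}, the limits $\bar V^\pm=\lim_{\gamma\uparrow1}V_\gamma^\pm$ exist. For every $\theta_0\in[\bar V^-,\bar V^+]$ and $\epsilon>0$, there is a single $M\in\fM$ such that $\limsup_{\gamma\uparrow1}|V_\gamma(M)-\theta_0|\le\epsilon$.
\item Example~\ref{ex:sign} satisfies Assumption~\ref{asm:mix} and prospect parity. In every compatible model, a member of group 1 almost surely receives infinitely many decisions that differ from the counterfactual ones. If $f$ is allowed to depend on $t$, the probability of even one such decision can be made arbitrarily small.
\end{enumerate}
\end{theorem}

\section{Auditing and Policy Learning}\label{sec:learn}

Theorem~\ref{thm:value} suggests a replacement for additive preprocessing. Algorithm~\ref{alg} draws the states of the other worlds from the optimal coupling in \eqref{eq:bellman}. The uniform random number used for each draw is recorded as an extra state coordinate, so that the output $\hat\pi$ is a policy in the sense of Section~\ref{sec:pre}. This enlargement does not change $V^\pm$, and $\Delta^-(\hat\pi)$ refers to the enlarged CMDP.

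\begin{algorithm}[ht]
\caption{Sequential transport preprocessing}\label{alg}
\begin{algorithmic}[1]
\Require A fitted CMDP $(\hat\nu_z,\hat P_z,\hat r_z)_z$ and the weights $p_z$.
\State Solve $\hat v=\hat\cT^+\hat v$. Store a maximizing action $\hat a(\bs)$ and coupling $\hat\kappa(\cdot\mid\bs)$.
\State Store a coupling $\hat\kappa_0$ that attains $\OT^+(\hat v;\hat{\bm\nu})$.
\State For an individual in group $z$, draw $\tilde\bs_1\sim\hat\kappa_0$ given that coordinate $z$ equals $s_1$.
\For{$t=1,2,\dots$}
\State Take the action $\hat a(\tilde\bs_t)$ and observe $s_{t+1}$.
\State Draw $\tilde\bs_{t+1}\sim\hat\kappa(\cdot\mid\tilde\bs_t)$ given that coordinate $z$ equals $s_{t+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}

Let $\beta=\sup_{z,a,s,s'}\TV\{P_z(\cdot\mid s,a),P_z(\cdot\mid s',a)\}\le1$. Hats denote quantities computed from the fitted CMDP, which is also taken to satisfy Assumption~\ref{asm:density}.

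\begin{theorem}[Estimation and regret]\label{thm:learn}
Suppose that $\TV(\hat\nu_z,\nu_z)$, $\TV\{\hat P_z(\cdot\mid s,a),P_z(\cdot\mid s,a)\}$ and $|\hat r_z(s,a)-r_z(s,a)|$ are at most $\epsilon$ for all $(s,a,z)$. Then, simultaneously for all $\pi$,
\[
|\hat V^\pm-V^\pm|\le\frac{2\epsilon}{1-\gamma\beta},\qquad |\hat\Delta^\pm(\pi)-\Delta^\pm(\pi)|\le\frac{K\epsilon}{1-\gamma}.
\]
The output of Algorithm~\ref{alg} satisfies $\Delta^-(\hat\pi)\le K\epsilon/(1-\gamma)$ and $J(\hat\pi)\ge V^+-4\epsilon/(1-\gamma)$.
\end{theorem}

No margin, Lipschitz or Bellman completeness condition is needed. Under Assumption~\ref{asm:mix}, the error in $\hat V^\pm$ is at most $2\epsilon/\delta$, whatever the horizon and the number of groups.

The theorem also gives an audit. Suppose its hypothesis holds with probability $1-\alpha$, and reject CF when $\hat\Delta^-(\pi)>K\epsilon/(1-\gamma)$. This test has level $\alpha$ in every compatible model. Its power is at least $1-\alpha$ when $\Delta^-(\pi)>2K\epsilon/(1-\gamma)$.

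\section{Comparison with Existing Approaches}\label{sec:ex}

The example of Section~\ref{sec:intro} extends to the largest possible gap between demographic parity and CF.

\begin{proposition}[Cost of unequal warning times]\label{prop:gap}
For all $K,n\ge2$, there is a CMDP with $n$ actions and a memoryless policy $\pi^*$ with the following properties. The policy ignores $Z$, has $J(\pi^*)=1$, and gives the sequence of actions and rewards the same law in all groups. Nevertheless,
\[
\Delta^-(\pi^*)\ge\gamma^{K-1}(1-n^{1-K}),\qquad V^+\le\frac1K+\frac{K-1}{2n}+1-\gamma^{K-1}.
\]
Conversely, $V^-\ge K^{-1}\sup_\pi J(\pi)$ in every CMDP.
\end{proposition}

In monotone scalar problems, on the other hand, the existing methods gain a justification that does not depend on their causal assumptions. For $\cS=\R$, let $M^q$ be the model whose equations are the conditional quantile functions. This is the model of \citet{zhang}, and for location families it is the model of \citet{wang}.

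\begin{proposition}[Optimality of quantile preprocessing]\label{prop:quantile}
Let $\cS=\R$, let $\cA$ be totally ordered, and let each $P_z(\cdot\mid s,a)$ be stochastically nondecreasing in $s$. Let $Q(\bs,a)$ be the optimal action-value function of the augmented process under $M^q$. Suppose that $Q$ is continuous and that $Q(\bs,b)-Q(\bs,a)$ is nondecreasing in $\bs$ whenever $b>a$. Then $V(M^q)=V^+$.
\end{proposition}

Under these conditions the population versions of those methods are optimal among all policies with prospect parity, even if $M^q$ is not the true model.

\section{Discussion}\label{sec:disc}

We have identified the observable content of CF in stationary CMDPs and the range of its cost. Several remarks delimit the results.

\paragraph{Meaning of the Guarantee} Algorithm~\ref{alg} controls the unfairness that data can demonstrate. It does not guarantee CF in the true model, and by Theorem~\ref{thm:parity}(ii) no policy that uses patient information can do so without further assumptions. Theorem~\ref{thm:sharp}(iii) shows that smoothness is of no help in two or more dimensions, which includes the two-dimensional state of the PowerED analysis. Quantitative bounds on derivatives may help, and we do not study them.

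\paragraph{Strict Counterfactual Fairness} \citet{wang} also define strict CF, which requires invariance to past actions, and they expect it to lower the optimal value. Lemma~\ref{lem:aug} shows that it does not when the policy runs from the first stage. Hence $[V^-,V^+]$ is sharp for strict CF as well. We do not characterize which individual policies can be strictly CF.

\paragraph{Density Assumption} On finite state spaces our bounds remain valid but need not be sharp. If $Y_t$ is deleted from Example~\ref{ex:sign}, prospect parity still holds, but unfairness is bounded away from zero over all compatible models (Supplement~\ref{app:long}).

\paragraph{Computation} Equation~\eqref{eq:bellman} is posed on $\cS^K$ and contains a $K$-marginal transport problem. Solving it efficiently for many groups remains open.

\section*{Supplementary Materials}
\textbf{A:} Auxiliary lemmas. \textbf{B--F:} Proofs of Theorems~\ref{thm:sharp}--\ref{thm:learn}. \textbf{G:} Proofs of Propositions~\ref{prop:gap} and~\ref{prop:quantile}.

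\appendix

\section{Auxiliary lemmas}

Every atomless probability measure on a standard Borel space is Borel isomorphic to Lebesgue measure on $[0,1]$ \citep[Theorem 17.41]{kechris}. Whenever convenient, we may therefore take both $(\cS,m)$ and the noise space to be $[0,1]$ with Lebesgue measure. For $g$ on $\cS^K$, let $o_z(g)$ be the supremum of $|g(\bs)-g(\bs')|$ over pairs that differ only in coordinate $z$.

\begin{lemma}[Transport]\label{lem:ot}
(a) If $|g-\tilde g|(\bs)\le\sum_ze_z(s^z)$, then $|\OT^\pm(g;\bm\mu)-\OT^\pm(\tilde g;\bm\mu)|\le\sum_z\int e_z\,d\mu_z$.

(b) $|\OT^\pm(g;\bm\mu)-\OT^\pm(g;\tilde{\bm\mu})|\le\sum_zo_z(g)\TV(\mu_z,\tilde\mu_z)$.
\end{lemma}

\begin{proof}
The bound in (a) holds for each coupling. For (b), draw from a coupling of $\bm\mu$ and pass each coordinate through a maximal coupling of $\mu_z$ and $\tilde\mu_z$. The result is a coupling of $\tilde{\bm\mu}$, and coordinate $z$ has changed with probability $\TV(\mu_z,\tilde\mu_z)$. The argument is symmetric in $\bm\mu$ and $\tilde{\bm\mu}$.
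\end{proof}

\begin{lemma}[Repair]\label{lem:repair}
Let $c(s)$ and $F(s,a,z,u)$ be Borel maps into the same finite set. There is a compatible recoverable equation $f$ such that, for all $(s,a,z)$ and with $S'\sim P_z(\cdot\mid s,a)$,
\[
\P\{c(f(s,a,z,U))\ne F(s,a,z,U)\}\le\TV\{\text{law of }c(S'),\ \text{law of }F(s,a,z,U)\}.
\]
The same holds for $f_0$.
\end{lemma}

\begin{proof}
Work on $[0,1]$ and write $|I|$ for Lebesgue measure. For a Borel set $I$, the map $u\mapsto|I\cap[0,u]|$ is an isomorphism modulo null sets from $I$ to $[0,|I|]$. Hence any two Borel sets of equal measure are related by a canonical increasing isomorphism.

Fix $(s,a,z)$ and let $R$ be the quantile function of $P_z(\cdot\mid s,a)$. This law is atomless, so its distribution function is a left inverse of $R$. For each label $i$, put $I_i=\{u:F(s,a,z,u)=i\}$ and $J_i=\{u:c(R(u))=i\}$. Let $\tau$ map the leftmost part of $I_i$ of measure $\min(|I_i|,|J_i|)$ canonically onto the corresponding part of $J_i$. Let it map the union of the remaining parts canonically onto what remains.

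Then $f=R\circ\tau$ has the required law and an almost everywhere left inverse. The labels disagree with probability at most $1-\sum_i\min(|I_i|,|J_i|)$, which is the stated distance. All these maps and their inverses are jointly Borel in $(s,a,z,u)$, by Fubini's theorem.
\end{proof}

\begin{lemma}[Continuity]\label{lem:cont}
Give $\cS$ any Polish topology that generates its Borel sets. Let $M^n$ and $M$ be compatible models with the same noise. Suppose that $f_0^n\to f_0$ and $f^n\to f$ in measure, with $s$ distributed as $m$. Then $\E|\phi(H_t^{z,n}(\bar a_{t-1}))-\phi(H_t^z(\bar a_{t-1}))|\to0$ for every bounded Borel $\phi$ and all $t,z,\bar a_{t-1}$.
\end{lemma}

\begin{proof}
We use a consequence of Lusin's theorem: if $X^n\to X$ in probability and all these variables have the same law, then $g(X^n)\to g(X)$ in probability for every Borel map $g$ into a Polish space.

Suppose that $S_t^{z,n}\to S_t^z$ in probability, as holds for $t=1$. The law of $(S_t^{z,n},U_{t+1})$ is absolutely continuous and does not depend on $n$. So the distance between the values of $f^n$ and $f$ at this pair tends to zero in probability. By the stated fact, $f(S_t^{z,n},a_t,z,U_{t+1})\to S_{t+1}^z$. By induction the histories converge in probability, and the same fact applies to $\phi$.
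\end{proof}

\begin{lemma}[Bellman operators]\label{lem:bellman}
(a) The operators $\cT^\pm$ are $\gamma$-contractions on bounded Borel functions. The maximizing actions and couplings in $\cT^+v^+$ and $V^+$ exist and can be chosen to be Borel.

(b) $o_z(v^\pm)\le(1-\gamma)p_z/(1-\gamma\beta)$.

(c) If the initial laws and kernels change by at most $\epsilon$ in total variation, and the rewards by at most $\epsilon'$, then $V^\pm$ changes by at most $\epsilon'+\epsilon/(1-\gamma\beta)$.
\end{lemma}

\begin{proof}
(a) The maps $s\mapsto r_z(s,a)$ and $s\mapsto P_z(\cdot\mid s,a)\in L^1(m)$ are Borel with separable range. Some Polish topology with the same Borel sets makes them all continuous \citep[Theorem 13.11]{kechris}. By Lemma~\ref{lem:ot}(b), $\cT^\pm v$ is then continuous for every bounded Borel $v$. Contraction is immediate. Sets of couplings are weakly compact and $v^+$ is continuous, so the maximizers form a closed graph with nonempty compact sections. Such a graph has a Borel selector \citep[Theorem 18.18]{kechris}.

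(b) Lemma~\ref{lem:ot}(b) gives $o_z(\cT^\pm v)\le(1-\gamma)p_z+\gamma\beta\,o_z(v)$. Take $v=v^\pm$.

(c) Use hats for the changed CMDP, and put $b=(1-\gamma)/(1-\gamma\beta)$. By (b) and Lemma~\ref{lem:ot}(b), $\|\hat\cT^\pm v^\pm-v^\pm\|_\infty\le(1-\gamma)\epsilon'+\gamma b\epsilon$. Hence $\|\hat v^\pm-v^\pm\|_\infty\le\epsilon'+\gamma\epsilon/(1-\gamma\beta)$. Changing the initial laws adds at most $b\epsilon$.
\end{proof}

For a compatible model $M$, the tuple $\bm S_t$ is a Markov decision process with reward $\bar r$. This is the augmented process of \citet{wang}. Let $V^{\rm aug}(M)$ be its optimal normalized value. By standard dynamic programming, it is the supremum over all randomized controls adapted to the noise, and a deterministic stationary rule attains it.

\begin{lemma}[Augmented process]\label{lem:aug}
For $M\in\fM$ and every $\pi$, we have $J(\pi)\le V^{\rm aug}(M)+\Delta(\pi,M)/(1-\gamma)$. Moreover, $V(M)=V^{\rm aug}(M)$. This value is attained by a policy whose action is the same in all worlds and after all past action sequences.
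\end{lemma}

\begin{proof}
Couple the actions drawn in worlds $z$ and $1$ maximally until they first differ. This shows that the laws of the noise and $\bar A_t$ under $\E_z^\pi$ and $\E_1^\pi$ differ in total variation by at most
\[
\sum_{j\le t}\E_z^\pi\TV\{\pi_j(\cdot\mid H_j^z),\pi_j(\cdot\mid H_j^1)\}.
\]
Summing with the weights $(1-\gamma)\gamma^{t-1}p_z$ gives
\[
J(\pi)\le(1-\gamma)\sum_t\gamma^{t-1}\E_1^\pi\bar r(\bm S_t,A_t)+\frac{\Delta(\pi,M)}{1-\gamma}.
\]
The first term is at most $V^{\rm aug}(M)$. Conversely, an optimal deterministic rule run from time 1 takes actions of the form $a_t^*(U_1,\dots,U_t)$. By recoverability these are functions of $H_t$, so they define a policy with value $V^{\rm aug}(M)$. Its action depends only on the noise.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}

Below, $C$ denotes constants that depend only on $K$, $|\cA|$, $T$, $k$ and the $\Gamma_t$. The recursion \eqref{eq:rec} can be applied to any adapted array $Y=(Y_t^z(\bar a_{t-1}))$ of vectors in $[0,1]^k$ in place of the features. Call the result $\theta[Y]$. The $\Gamma_t$ are Lipschitz and conditional expectation contracts $L^1$. Hence all terms in \eqref{eq:rec} and \eqref{eq:recOT} are bounded by $C$, and
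\begin{equation}\label{eq:lip}
|\theta[Y]-\theta[Y']|\le C\sum_{t,z,\bar a_{t-1}}\E\|Y_t^z(\bar a_{t-1})-Y_t'^{z}(\bar a_{t-1})\|_\infty .
\end{equation}

\subsection{Validity of the bounds}
Given $\cF_t$, the law of $\bm S_{t+1}(\bar a_t)$ is a coupling of $\bm P(\bm S_t,a_t)$. Since $\Gamma_t$ is monotone, backward induction gives $D_t^-(\bm H_t)\le D_t\le D_t^+(\bm H_t)$. The law of $\bm S_1$ is a coupling of $\bm\nu$, and (i) follows.

\subsection{Sharpness}
Fix $\theta_0\in[\theta^-,\theta^+]$ and $\epsilon>0$. We construct $M\in\fM$ with $|\theta(M)-\theta_0|\le C\epsilon$. Take $\cS$ and the noise space to be $[0,1]$.

\paragraph{Step 1: A finite approximation.} Partition $\cS$ into a set $\mathcal X$ of dyadic intervals of equal length, called cells. Average the initial densities, the transition densities $(s,s')\mapsto p_z(s'\mid s,a)$ and the features over products of cells. Then round the finitely many cell probabilities to rational probability vectors. This gives $\tilde\nu_z,\tilde P_z,\tilde\phi_t$. Under $\tilde P_z$, the law of the next cell depends only on the current cell and action, and the position within the next cell is uniform. Put
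\[
e_t(h_t)=\|\phi_t(h_t)-\tilde\phi_t(h_t)\|_\infty+\sum_a\TV\{P_z(\cdot\mid s_t,a),\tilde P_z(\cdot\mid s_t,a)\}.
\]
Dyadic averages converge in $L^1$, so the bounded functions $e_t$ tend to zero in Lebesgue measure as the partition and rounding are refined. The states in $H_t^z(\bar a_{t-1})$ have an absolutely continuous joint law, which is the same in all compatible models. We can therefore arrange that
\begin{equation}\label{eq:err}
\sum_z\TV(\nu_z,\tilde\nu_z)+\sum_{t\le T}\sum_{z,\bar a_{t-1}}\E\,e_t(H_t^z(\bar a_{t-1}))\le\epsilon .
\end{equation}

Let $\tilde D_t^\pm$ and $\tilde\theta^\pm$ be given by \eqref{eq:recOT} for the approximation. Define $E_{T+1}=0$ and $E_t(h)=e_t(h)+\sum_a\int E_{t+1}(h,a,s')P_z(ds'\mid s_t,a)$. Backward induction gives
\[
|D_t^\pm-\tilde D_t^\pm|(\bh)\le C\sum_zE_t(h^z).
\]
Indeed, in each transport problem we first change the integrand using Lemma~\ref{lem:ot}(a), and then change the marginals using Lemma~\ref{lem:ot}(b). One more such step and \eqref{eq:err} give $|\theta^\pm-\tilde\theta^\pm|\le C\epsilon$.

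\paragraph{Step 2: The target couplings.} The functions $\tilde D_t^\pm$ depend only on cells. So each transport problem in their recursion, including the initial one, is a linear program over a rational polytope of couplings on $\mathcal X^K$. Choose optimal vertices $\kappa^\pm$, which are rational.

For $\alpha\in[0,1]$, let $\tilde\theta(\alpha)$ be the result of the recursion when each transport problem is replaced by integration against the corresponding $\kappa^\alpha=\alpha\kappa^++(1-\alpha)\kappa^-$. This is a continuous function of $\alpha$ with endpoints $\tilde\theta^-$ and $\tilde\theta^+$. Fix a rational $\alpha$ such that $|\tilde\theta(\alpha)-\theta_0|\le C\epsilon$.

Let $N$ be a common denominator of all the cell probabilities and all the $\kappa^\alpha$, and write $[N]=\{1,\dots,N\}$. Fix lists $q_0(z,\cdot)$ and $q(x,a,z,\cdot)$ of $N$ cells whose empirical laws are the cell laws of $\tilde\nu_z$ and $\tilde P_z(\cdot\mid x,a)$. Each $\kappa^\alpha$ is the empirical law of a list of $N$ tuples. Coordinate $z$ of that list is a permutation of the corresponding list $q_0$ or $q$.

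By recursion on $t<T$, we can thus choose permutations $\sigma^z_\emptyset$ and $\sigma^z_{w_1a_1\cdots w_ta_t}$ of $[N]$, indexed by $w_j\in[N]$ and $a_j\in\cA$, with the following property. Define
\begin{equation}\label{eq:target}
x_1^z=q_0\big(z,\sigma^z_\emptyset(w_1)\big),\qquad x_{t+1}^z=q\big(x_t^z,a_t,z,\sigma^z_{w_1a_1\cdots w_ta_t}(w_{t+1})\big).
\end{equation}
If $w_{t+1}$ is uniform and the earlier letters are fixed, then $\bm x_{t+1}$ has the law $\kappa^\alpha$ attached to the history $(\bm x_1,a_1,\dots,\bm x_t,a_t)$. This includes the case $t=0$.

\paragraph{Step 3: A finite group of keys.} A \emph{key} is a map of $(\cA\times[N])^{\mathbb N}$ to itself of the form
\[
(a_j,i_j)_{j\ge1}\mapsto(a_j,\xi_j(i_j))_{j\ge1}.
\]
Here $\xi_j$ is a permutation of $[N]$ that may depend on $(a_1,i_1,\dots,a_{j-1},i_{j-1},a_j)$, and it is the identity for $j\ge T$. Keys are bijections, they are closed under composition, and there are finitely many of them. They therefore form a group $\mathbb G$.

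For $\xi\in\mathbb G$, let $\xi[a]$ be its first permutation when $a_1=a$. Let $\xi|_{a,i}\in\mathbb G$ be the map that it induces on the remaining letters when the first letter is $(a,i)$. From the definitions,
\begin{equation}\label{eq:chain}
(\Phi\xi)[a]=\Phi[a]\circ\xi[a],\qquad(\Phi\xi)|_{a,i}=\big(\Phi|_{a,\xi[a](i)}\big)\big(\xi|_{a,i}\big).
\end{equation}
For $w\in[N]$, let $\Phi^{z,w}$ be the key whose $j$th permutation, for $j<T$, is $\sigma^z_{wa_1i_1\cdots i_{j-1}a_j}$.

Split the noise interval into $N|\mathbb G|$ equal parts, so that $U_t$ determines a uniform pair $(I_t,G_t)\in[N]\times\mathbb G$. Define equations on the finite set $\mathcal X\times\mathbb G$ by
\begin{align}
(X_1^z,\xi_1^z)&=\big(q_0(z,\sigma^z_\emptyset(I_1)),\ \Phi^{z,I_1}G_1\big),\label{eq:m0}\\
(X_{t+1}^z,\xi_{t+1}^z)&=\big(q(X_t^z,a_t,z,\xi_t^z[a_t](I_{t+1})),\ (\xi_t^z|_{a_t,I_{t+1}})\,G_{t+1}\big).\label{eq:m1}
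\end{align}
Equation \eqref{eq:m1} does not depend on $t$, and it reads only the current pair, the action, $z$ and the noise. For every input, the new cell has the law prescribed by $\tilde P_z$, because $\xi[a]$ is a permutation. The new key is uniform and independent of the new cell, because of the factor $G_{t+1}$. The same statements hold for \eqref{eq:m0} and $\tilde\nu_z$.

\paragraph{Step 4: These equations produce the target couplings.} Fix an action sequence. Put $W_1=I_1$, $\zeta_1=G_1$, $\Phi_1^z=\Phi^{z,W_1}$, and
\[
W_{t+1}=\zeta_t[a_t](I_{t+1}),\qquad\zeta_{t+1}=(\zeta_t|_{a_t,I_{t+1}})\,G_{t+1},\qquad\Phi_{t+1}^z=\Phi_t^z|_{a_t,W_{t+1}} .
\]
Neither $W_t$ nor $\zeta_t$ depends on $z$. We claim that $\xi_t^z=\Phi_t^z\zeta_t$. This holds at $t=1$. If it holds at $t$, then \eqref{eq:chain} gives
\[
\xi_{t+1}^z=(\Phi_t^z|_{a_t,W_{t+1}})(\zeta_t|_{a_t,I_{t+1}})\,G_{t+1}=\Phi_{t+1}^z\zeta_{t+1}.
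\]
Consequently, for $t<T$,
\[
\xi_t^z[a_t](I_{t+1})=\Phi_t^z[a_t](W_{t+1})=\sigma^z_{W_1a_1\cdots W_ta_t}(W_{t+1}).
\]
So the cells $X_t^z$ obey \eqref{eq:target} with $w_t=W_t$. Since $\zeta_t$ is $\cF_t$-measurable, $W_{t+1}$ is uniform given $\cF_t$. Hence, for every action sequence, the law of $\bm X_{t+1}$ given $\cF_t$ is the prescribed $\kappa^\alpha$. Let $\tilde Y$ be the array obtained by evaluating $\tilde\phi_t$ on these cell histories. Backward induction gives $\theta[\tilde Y]=\tilde\theta(\alpha)$.

\paragraph{Step 5: Return to the original CMDP.} Split each cell into $|\mathbb G|$ equal intervals labeled by the keys. This defines $c:\cS\to\mathcal X\times\mathbb G$. Let $F(s,a,z,u)$ be the right side of \eqref{eq:m1} with input $c(s)$. By Step 3, $F(s,a,z,U)$ has the law of $c$ under $\tilde P_z(\cdot\mid s,a)$.

Apply Lemma~\ref{lem:repair} to $F$, and likewise to \eqref{eq:m0}. We obtain $M\in\fM$ such that
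\[
\P\{c(f(s,a,z,U))\ne F(s,a,z,U)\}\le\TV\{P_z(\cdot\mid s,a),\tilde P_z(\cdot\mid s,a)\}.
\]
This bound does not depend on the size of $\mathbb G$. Fix $z$ and an action sequence, and consider the first time at which $c(S_t^z)\ne(X_t^z,\xi_t^z)$. By \eqref{eq:err}, such a time occurs by $T$ with probability at most $\epsilon$. Using \eqref{eq:err} again, $\E\|\phi_t(H_t^z)-\tilde Y_t^z\|_\infty\le2\epsilon$. Now \eqref{eq:lip} gives $|\theta(M)-\tilde\theta(\alpha)|\le C\epsilon$, which proves (ii).

\subsection{Smooth models}
Let $f^\circ$ be a smooth compatible equation, let $\Omega=(0,1)^d$, and take $m$ to be Gaussian. Let $M\in\fM$, with its noise realized on $\Omega$. By Lemma~\ref{lem:cont} and \eqref{eq:lip}, it suffices to approximate $f$ in measure by smooth compatible equations. The argument for $f_0$ is the same without the variable $s$. We follow the approach of \citet{brenier}.

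Fix $(a,z)$ and suppress it. The map $\psi_s=f^\circ(s,\cdot)^{-1}\circ f(s,\cdot)$ preserves Lebesgue measure on $\Omega$ and is invertible modulo null sets. Among such maps, permutations of dyadic cubes are dense for convergence in measure \citep[the weak approximation theorem]{halmos}. Hence $s\mapsto\psi_s$ can be approximated in measure by a family that equals a fixed cube permutation on each of finitely many disjoint closed boxes $B_j\subset\R^d$, and equals the identity elsewhere. We may take the side $h$ of the cubes to be arbitrarily small.

Each cube permutation is a product of transpositions of adjacent cubes. Choose coordinates in which the union of two such cubes is $[-h,h]\times[-h/2,h/2]^{d-1}$. For a large even $n$, let
\[
\mathsf H(y)=\{(y_1/h)^n+(2y_2/h)^n\}^{2/n}.
\]
This function is even and homogeneous of degree two. So all nonzero orbits of the planar field $(-\partial_2\mathsf H,\partial_1\mathsf H)$ have the same period, and half a period sends $(y_1,y_2)$ to $-(y_1,y_2)$. Multiply the field by a smooth function of $(\mathsf H,y_3,\dots,y_d)$ that has compact support in $(0,1)\times(-h/2,h/2)^{d-2}$ and equals one on nearly all of this set. The resulting field is smooth and divergence free, and is supported in the two cubes. At the half period, its flow exchanges them up to a set of arbitrarily small volume.

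Composing these flows gives, for each $j$, a smooth path $(\Psi^j_\tau)_{0\le\tau\le1}$ of volume-preserving diffeomorphisms of $\Omega$ that starts at the identity. Outside a set of arbitrarily small volume, $\Psi_1^j$ is within $h\sqrt d$ of the $j$th permutation. Choose smooth functions $\chi_j:\R^d\to[0,1]$ with disjoint compact supports and $\chi_j=1$ on $B_j$. Use $f^\circ(s,\Psi^j_{\chi_j(s)}(u))$ on the support of $\chi_j$, and $f^\circ(s,u)$ elsewhere. This equation is smooth and compatible, and it approximates $f$ in measure. \qed

\section{Proof of Theorem~\ref{thm:parity}}

For $\cF_t$-measurable bounded variables $g(\bar a_{t-1})$, we have
\[
\E_z^\pi g(\bar A_{t-1})=\sum_{\bar a_{t-1}}\E\big[\omega_t(H_t^z(\bar a_{t-1}))\,g(\bar a_{t-1})\big].
\]
So the recursive parameter $\Delta_T$ defined by \eqref{eq:GammaDelta} is the sum of the first $T$ terms of $\Delta$, and $0\le\Delta-\Delta_T\le\gamma^T$ in every compatible model. Theorem~\ref{thm:sharp} now gives the existence of the limits and the statement about the closure. It also gives $\Delta^-\le\Delta(\pi,M)\le\Delta^+$ for compatible models that are not recoverable.

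\paragraph{Necessity of prospect parity.} Fix $T$ and omit it from $\Lambda$. Let $\varrho_{T+1}=0$. Let $\varrho_t\le1$ be the Wasserstein metric on $\mathbb L_t$ for the distance $\max(\mathbf 1\{a\ne a'\},\varrho_{t+1})$ on $\cA\times\mathbb L_{t+1}$. In a compatible model, put $R_t(\bar a_{t-1})=\varrho_t\{\Lambda_t(H_t^z),\Lambda_t(H_t^{z'})\}$. Couple the two actions maximally and, when they agree, couple the next states through the model. This gives
\[
R_t(\bar a_{t-1})\le\TV\{\pi_t(\cdot\mid H_t^z),\pi_t(\cdot\mid H_t^{z'})\}+\sum_a\pi_t(a\mid H_t^z)\,\E[R_{t+1}(\bar a_{t-1},a)\mid\cF_t].
\]
Iterating, $\E R_1\le\Delta(\pi,M)/\{p_z(1-\gamma)\gamma^{T-1}\}$. The left side bounds the Wasserstein distance between the laws of $\Lambda_1(H_1)$ in groups $z$ and $z'$. That distance does not depend on $M$, so it vanishes if $\Delta^-(\pi)=0$.

\paragraph{Sufficiency.} We show by backward induction that $D_t^-(\bh)=0$ whenever the prospects $\Lambda_t(h^z)$ are all equal. In that case the action distributions agree, so the first term of \eqref{eq:GammaDelta} vanishes. If an action $a$ has probability zero, all later weights vanish, and $D_{t+1}^-(\bh,a,\cdot)=0$.

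If $a$ has positive probability, then $\Lambda_{t+1}(h^z,a,S')$ has the same law for all $z$, where $S'\sim P_z(\cdot\mid s_t^z,a)$. Draw one prospect from this law, and then draw each next state from its conditional law given that prospect. Under this coupling the next prospects agree almost surely, so the transport term vanishes by induction. Prospect parity supplies such a coupling of $\bm\nu$ as well. Thus $\Delta_T^-=0$ for every $T$, which proves (i).

\paragraph{Blind policies.} If $\pi$ is blind, induction shows that $\omega_t(H_t^z(\bar a_{t-1}))$ is almost surely a constant that does not depend on $z$. Where this constant is positive, the action distributions agree. Hence $\Delta=0$ in every model.

Conversely, suppose that $\Delta^+(\pi)=0$. Consider the compatible model in which $U_t$ has $K$ independent components and world $z$ uses only component $z$. It has $\Delta=0$. Suppose inductively that the weights at time $t$ are common constants. For each $\bar a_{t-1}$ of positive weight, the variables $\pi_t(\cdot\mid H_t^z(\bar a_{t-1}))$ are independent across $z$ and almost surely equal. They therefore equal one constant. This continues the induction and proves (ii). \qed

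\section{Proof of Theorem~\ref{thm:value}}

Take $\phi_t(h_t)=(r_z(s_t,a))_a$ and $\Gamma_t=\max_a\{(1-\gamma)\sum_zp_z\phi^z_a+\gamma y_a\}$. The recursive parameter is the optimal $T$-step value of the augmented process. By Lemma~\ref{lem:aug}, it is within $\gamma^T$ of $V(M)$. Also $D_1^\pm=(\cT^\pm)^T0$, so $|\theta^\pm-V^\pm|\le\gamma^T$. Theorem~\ref{thm:sharp} gives the first statement on letting $T\to\infty$.

Lemma~\ref{lem:aug} now gives $J(\pi)\le V^++\Delta(\pi,M)/(1-\gamma)$ for all $M\in\fM$. Take the infimum over $M$. By Theorem~\ref{thm:parity}, a policy with prospect parity therefore has $J(\pi)\le V^+$. Conversely, an optimal CF policy of any $M\in\fM$ satisfies prospect parity, and $\sup_MV(M)=V^+$. \qed

\section{Proof of Theorem~\ref{thm:long}}\label{app:long}

\subsection{The long-run value}

\paragraph{Existence of the limits.} Fix a sign and omit it. Since $\beta\le1-\delta$, Lemma~\ref{lem:bellman}(b) gives $\sup v_\gamma-\inf v_\gamma\le(1-\gamma)/\delta$. The operator $\mathcal Ug=\max_a[\bar r+\OT(g;\bm P)]$ is monotone and commutes with the addition of constants. The function $g=\gamma v_\gamma/(1-\gamma)$ satisfies $\mathcal Ug=g+v_\gamma$. Hence
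\[
g+n\inf v_\gamma\le\mathcal U^ng\le g+n\sup v_\gamma .
\]
Let $\bar V$ be a limit point of $n^{-1}(\mathcal U^n0)(\bs)$ for some fixed $\bs$. Then $\bar V\in[\inf v_\gamma,\sup v_\gamma]$ for every $\gamma$. So $|V_\gamma^\pm-\bar V^\pm|\le(1-\gamma)/\delta$, whatever the initial laws are.

\paragraph{A regenerating model.} We use the splitting device of \citet{nummelin}. For $0<\eta<\delta$, write $P_z=\eta\rho+(1-\eta)P_z'$. Consider the CMDP with initial laws $\rho$, kernels $P_z'$ and discount factor $1-\eta$. Its kernels are within $\eta$ of the $P_z$. By Lemma~\ref{lem:bellman}(c) and the preceding bound, its two endpoints are within $2\eta/\delta$ of $\bar V^\pm$. Theorem~\ref{thm:value} provides a model $M'=(f_0',f')$ for this CMDP whose optimal fair value $\theta'$ satisfies $|\theta'-\theta_0|\le3\eta/\delta$.

Define $M''$ by taking any compatible recoverable $f_0$ for the original CMDP and
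\[
f''(s,a,z,u)=\begin{cases}f_0'(z,u/\eta),&u<\eta,\\ f'\big(s,a,z,(u-\eta)/(1-\eta)\big),&u\ge\eta.\end{cases}
\]
This model is compatible with the original CMDP. Let $v'$ be the optimal value function of the augmented process of $M'$, and put $g=v'/\eta$. The Bellman equation for $v'$ can be rewritten as
\[
g(\bs)+\theta'=\max_a\big\{\bar r(\bs,a)+\E_{M''}[g(\bm S_{t+1})\mid\bm S_t=\bs,A_t=a]\big\}.
\]
Thus every adapted control has $\E\bar r(\bm S_t,A_t)\le\theta'+\E g(\bm S_t)-\E g(\bm S_{t+1})$, with equality for the maximizing rule. Since $0\le g\le1/\eta$, summation gives $|V_\gamma^{\rm aug}(M'')-\theta'|\le(1-\gamma)/\eta$.

\paragraph{Restoring recoverability.} Take $\cS=[0,1]$. By Lemma~\ref{lem:repair}, there is a compatible recoverable $f^n$ whose output almost surely lies in the same dyadic interval of length $2^{-n}$ as that of $f''$. Let $M^n=(f_0,f^n)$. Run $M^n$ and $M''$ with the same noise and the same adapted control, and fix a world $z$.

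For $t>\ell+1$, let $\tilde S_t$ be obtained from $S^n_{t-\ell}$ by $\ell$ steps of $f''$. Then $\tilde S_t=S_t''$ if one of these steps has $u<\eta$. The state $S^n_{t-\ell}$ has density at most $L$ and is independent of the later noise. Apply Lemma~\ref{lem:cont} with a common initial state of law $m$, and sum over the finitely many action sequences in the window. This gives
\[
\E|r_z(S_t^n,A_t)-r_z(\tilde S_t,A_t)|\le\epsilon_{n,\ell},
\]
where $\epsilon_{n,\ell}\to0$ as $n\to\infty$, uniformly in $t$, $z$ and the control. Therefore
\[
\limsup_{\gamma\uparrow1}|V_\gamma(M^n)-\theta_0|\le3\eta/\delta+(1-\eta)^\ell+\epsilon_{n,\ell}.
\]
Choosing first $\eta$, then $\ell$ and then $n$ proves (i).

\subsection{Lifetime unfairness}

The transition density in Example~\ref{ex:sign} is bounded above and away from zero, so Assumption~\ref{asm:mix} holds. In both groups each action is a fair sign given the preceding history. By backward induction, the prospect is the same function of the current action in both groups. This gives prospect parity.

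Fix a compatible model and let group 1 be factual, so that $A_t=X_t^1$. Write the sign coordinate of $f((x,y),x,1,u)$ as $b_0(y,u)+xb_1(y,u)$, where $b_0^2+b_1^2=1$. There are $j\in\{0,1\}$ and a Borel function $\chi$ with $|\chi|\le1$ such that $g(y)=\E\,b_j(y,U)\chi(U)$ is not almost everywhere zero. Let $\mathsf R$ be the transition operator of $Y_t$. Its Fourier multipliers are nonzero, so $\mathsf R^2g$ is not almost everywhere zero. For $t\ge4$, the variable $\Xi=X^1_{t+1}(X_t^1)^j\chi(U_{t+1})$ satisfies
\[
\E[\Xi\mid\cF_{t-2}]=(\mathsf R^2g)(Y^1_{t-2}).
\]

Let $b'(s,a,u)$ be the sign coordinate of $f(s,a,2,u)$. If the decisions at times $t$ and $t+1$ both agree across the worlds, then $\Xi$ equals
\[
\Xi'=X^2_{t-1}\;b'(S_t^2,X_t^2X^2_{t-2},U_{t+1})\,(X_t^2X^2_{t-2})^j\chi(U_{t+1}).
\]
Given $\cF_{t-2}$, the sign $X^2_{t-1}$ is fair and independent of $(S_t^2,U_{t+1})$. Thus $\E[\Xi'\mid\cF_{t-2}]=0$, and
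\[
\P(\text{disagreement at $t$ or $t+1$}\mid\cF_{t-2})\ge\tfrac12|(\mathsf R^2g)(Y^1_{t-2})| .
\]
The transition density is bounded below. So, given $\cF_{t-3}$, this probability is at least a positive constant that does not depend on $t$. The conditional Borel--Cantelli lemma along $t=4,8,\dots$ gives infinitely many disagreements almost surely.

If $Y_t$ is deleted, we can take $\chi=b_j$ with $\E b_j^2\ge1/2$. The lower bound is then $1/4$ in every compatible model, which proves the claim in Section~\ref{sec:disc}.

Finally, suppose that $f$ may depend on $t$. Let $B_t$ be digit number $n_t$ of $Y_t$. The transition density is Lipschitz, so we can choose $n_t$ such that the conditional law of $(X_t,B_t)$ is within $\epsilon2^{-t-1}$ of uniform from every previous state. Apply Lemma~\ref{lem:repair} to \eqref{eq:sign} at each time. With probability at least $1-\epsilon$, these equations and their initial conditions hold in both worlds at all times. On that event all decisions agree. \qed

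\section{Proof of Theorem~\ref{thm:learn}}

The bound for $\hat V^\pm$ follows from Lemma~\ref{lem:bellman}(c). For unfairness, put $\bar\omega_t(\bh)=\sum_zp_z\omega_t(h^z)$. The quantity $\bar\omega_{t+1}(\bh,a)$ does not depend on the next states, and its sum over $a$ is $\bar\omega_t(\bh)$. By \eqref{eq:GammaDelta}, both $D_t^\pm$ and $\hat D_t^\pm$ lie in $[0,\bar\omega_t]$. Lemma~\ref{lem:ot}(b) and backward induction give
\[
|\hat D_t^\pm-D_t^\pm|\le\gamma\bar\omega_t\Big(K\epsilon+\frac{\gamma K\epsilon}{1-\gamma}\Big)=\bar\omega_t\frac{\gamma K\epsilon}{1-\gamma}.
\]
The initial laws add at most $K\epsilon$. Let $T\to\infty$.

The couplings in Algorithm~\ref{alg} are Borel by Lemma~\ref{lem:bellman}(a), so their conditional laws have Borel versions. Run $\hat\pi$ in the fitted CMDP. In every group, $\tilde{\bm S}_1\sim\hat\kappa_0$, and the law of $\tilde{\bm S}_{t+1}$ given $H_t$ is $\hat\kappa(\cdot\mid\tilde{\bm S}_t)$. By backward induction, $\Lambda_t^T(H_t)$ is the same function of $\tilde{\bm S}_t$ in every group. So $\hat\pi$ satisfies prospect parity in the fitted CMDP. Hence $\hat\Delta^-(\hat\pi)=0$, and the bound on $\Delta^-(\hat\pi)$ follows.

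In group $z$ the actual state is $\tilde S_t^z$, so $\hat J(\hat\pi)=\hat V^+$. The laws of $(H_t,A_t)$ under the true and fitted CMDPs differ by at most $t\epsilon$. Thus $|J(\hat\pi)-\hat J(\hat\pi)|\le\epsilon+\epsilon/(1-\gamma)$. Combining this with the bound for $\hat V^+$ completes the proof. \qed

\section{Proofs of Propositions~\ref{prop:gap} and~\ref{prop:quantile}}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $p_z=1/K$ and $\cS=\cA^K\times[0,1]$, with uniform initial laws. In group $z$, coordinates $1,\dots,z-1$ of the next state copy coordinates $2,\dots,z$ of the current state. All other coordinates are drawn afresh, independently and uniformly. Assumption~\ref{asm:density} holds with $m$ uniform. The reward is one if the action equals the first coordinate $X_t$, and zero otherwise. The policy $\pi^*$ that plays $X_t$ has value one, and its actions are i.i.d.\ uniform in every group.

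Fix a compatible model, an adapted control and $t\ge K$. The variable $X_t^z$ is drawn at time $t-z+1$, and is uniform given everything before that time. These times are distinct, so $X_t^1,\dots,X_t^K$ are independent and uniform. They all agree with probability $n^{1-K}$, which gives the bound on $\Delta^-$. The number of worlds that one action can reward is at most one plus the number of agreeing pairs. So $\E\bar r(\bm S_t,A_t)\le\{1+\binom K2/n\}/K$, which gives the bound on $V^+$.

For the converse, let $J_z^*$ be the unconstrained optimal value in group $z$. The control that is optimal for world $z$ earns at least $p_zJ_z^*$ in the augmented process. Hence $V(M)\ge\max_zp_zJ_z^*\ge K^{-1}\sup_\pi J(\pi)$ for all $M\in\fM$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quantile}]
Let $v=\max_aQ(\cdot,a)$. Let $D\ge0$ be the supremum of $v(x)+v(y)-v(x\wedge y)-v(x\vee y)$ over $x,y\in\R^K$. For fixed action and noise, the quantile transition is nondecreasing in each coordinate separately, so it preserves $\wedge$ and $\vee$. The reward is additive over coordinates. Hence
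\[
Q(x,a)+Q(y,a)\le Q(x\wedge y,a)+Q(x\vee y,a)+\gamma D .
\]
We now argue as in \citet{topkis}. Let $a$ and $b$ be optimal at $x$ and $y$, where $a\le b$ without loss of generality. Add the inequality $Q(y,b)-Q(y,a)\le Q(x\vee y,b)-Q(x\vee y,a)$ to the display. This gives $v(x)+v(y)\le v(x\wedge y)+v(x\vee y)+\gamma D$. So $D\le\gamma D$, and $v$ is supermodular.

The common-quantile coupling maximizes the integral of every bounded continuous supermodular function \citep{tchen}. Thus $\cT^+v=v$, so $v=v^+$. The same inequality for the initial laws gives $V(M^q)=V^+$.
\end{proof}

\end{document}
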